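\documentclass[a4paper,onecolumn,11pt]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand\code{{\cal C}}
\newcommand\Ec{{\cal E}}
\newcommand\Nc{{\cal N}}
\newcommand\Tc{{\cal T}}

\begin{document}

\title{\LARGE A Short Proof that Decoder Ties Do Not Affect the Error
Exponent of the Binary Symmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A code of blocklength $n$ with distinct, equally likely codewords is sent
over the memoryless binary symmetric channel (BSC) with crossover
probability $0<p<1/2$. Chang, Chen, Alajaji and Han proved that its minimum
probability of error is at most $1+n(1-p)/p$ times the probability that some
codeword is strictly more likely than the transmitted one. A one-paragraph
proof of this theorem is given, using a bit flip and a union bound over the
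$n$ positions. A separate refinement lowers the factor to $1/p$, which is
best possible for every $n\geq2$, and allows any input distribution. The
refinement extends, with a channel-dependent constant, to finite-alphabet
memoryless channels whose transition matrix has positive entries and
distinct rows.
\end{abstract}

\begin{IEEEkeywords}
Binary symmetric channel, block codes, decoder ties, error exponent,
generalized Poor-Verd\'u bound.
\end{IEEEkeywords}

\section{Introduction}

Poor and Verd\'u \cite{pv} bounded the error probability of multihypothesis
testing from below in terms of the posterior probability of the true
hypothesis. Chen and Alajaji \cite{gpv} added a tilting parameter to this
bound, and the limit for large values of the parameter was identified in
\cite{conf}. For a block code $\code_n$ of length $n$, the limit is the
probability $b_n$ that some codeword has a strictly larger posterior than
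the one sent. The gap between $b_n$ and the minimum probability of decoding
error $a_n$ is thus due entirely to decoder ties.

Consider the memoryless binary symmetric channel (BSC) with crossover
probability $0<p<1/2$, and let $c\triangleq(1-p)/p$. For $M$ distinct,
equally likely codewords, a union bound over the competing codewords gives
$a_n\leq(1+2c(M-1))b_n$ \cite{conf}, so that $a_n$ and $b_n$ have the same
exponent at rate zero. Chang, Chen, Alajaji and Han \cite{ties} settled all
rates by proving that
\begin{equation}\label{eq:key}
b_n\leq a_n\leq(1+cn)\,b_n .
\end{equation}
They start from the observation that flipping a suitable output bit turns a
tie into a definite error. They then decompose the ties in three nested
stages, match the pieces with disjoint sets of definite errors, and compare
the sizes of matched sets through binomial coefficients. The only other
proof known to us is in \cite{nonuniform}, where decompositions of the same
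kind yield the factor $1+2cn$ for arbitrary input distributions and recover
\eqref{eq:key} for the uniform one. For the effect of ties on random coding
bounds, see \cite{hke,honda}.

In this paper, we keep the bit flip of \cite{ties} and show that the
decompositions and the enumeration can all be omitted. It is enough to group
the ties by the \emph{position that is flipped}, instead of by the competing
codeword. We also show that a specific choice of this position removes the
factor $n$ from \eqref{eq:key}, even for non-uniform inputs.

The other ingredients are familiar from elsewhere. Comparing two events by
changing one coordinate at bounded cost is the ``finite energy'' argument of
percolation theory, and one-bit boundaries of decoding regions were used to
study threshold effects in \cite{zemor,tz}. Our refinement breaks ties by
the lexicographic order of the error patterns. This is a classical rule for
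choosing coset leaders \cite{pw}, and the role it gives to the first nonzero
position of a codeword appears in the ``larger halves'' of Helleseth,
Kl{\o}ve and Levenshtein \cite{hkl} (see also \cite[Sec.~II]{yf}).

Section~\ref{sec:main} states the theorem of \cite{ties}, and
Section~\ref{sec:proof} proves it. Section~\ref{sec:sharp}, which is not
needed for that proof, contains the refinement.
Section~\ref{sec:conclusion} concludes the paper.

We write $[n]\triangleq\{1,\ldots,n\}$, use $d(\cdot,\cdot)$ for the Hamming
distance, and let $f_k(y^n)$ be the binary word $y^n$ with its $k$th bit
flipped.

\section{The Lower Bound $b_n$ and the Probability of Ties}\label{sec:main}

Let $\code_n=\{x^n_{(1)},\ldots,x^n_{(M)}\}\subseteq\{0,1\}^n$ consist of
$M\geq2$ distinct codewords.\footnote{Distinctness is also assumed in
\cite{ties}. If $M=1$, there are neither errors nor ties, and all the bounds
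below are trivial.} The input $X^n$ has a distribution $P_{X^n}$ with
support $\code_n$, the channel output is $Y^n$, and we abbreviate
$P_i(\cdot)\triangleq P_{Y^n|X^n}(\cdot|x^n_{(i)})$. When $x^n_{(i)}$ is
sent, the sets of definite errors and of ties are respectively
\begin{align}
\Nc_i&\triangleq\Big\{y^n: P_{X^n|Y^n}(x^n_{(i)}|y^n)<
 \max_{j\neq i}P_{X^n|Y^n}(x^n_{(j)}|y^n)\Big\},\\
\Tc_i&\triangleq\Big\{y^n: P_{X^n|Y^n}(x^n_{(i)}|y^n)=
 \max_{j\neq i}P_{X^n|Y^n}(x^n_{(j)}|y^n)\Big\}.
\end{align}
Their average probabilities are
\begin{equation}\label{eq:avg}
b_n\triangleq\sum_{i\in[M]}P_{X^n}(x^n_{(i)})P_i(\Nc_i)
\quad\text{and}\quad
\delta_n\triangleq\sum_{i\in[M]}P_{X^n}(x^n_{(i)})P_i(\Tc_i).
\end{equation}
A maximum a posteriori (MAP) decoder attains the minimum error probability
$a_n$, however it breaks ties. When $x^n_{(i)}$ is sent, it fails on $\Nc_i$
and succeeds outside $\Nc_i\cup\Tc_i$. Hence
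\begin{equation}\label{eq:sandwich}
b_n\leq a_n\leq b_n+\delta_n .
\end{equation}

\begin{theorem}[Chang, Chen, Alajaji and Han \cite{ties}]\label{thm:main}
For every $n\geq1$ and every code $\code_n\subseteq\{0,1\}^n$ used with
uniform $P_{X^n}$ over the BSC with $0<p<1/2$,
\begin{equation}\label{eq:main}
b_n\leq a_n\leq\Big(1+\frac{1-p}{p}\,n\Big)b_n .
\end{equation}
\end{theorem}

In particular, $\frac1n\log\frac{a_n}{b_n}\to0$ along any sequence of such
codes, whatever their rates.

\medskip\noindent
\textit{Overview of the Proof:} Every tie is one bit away from a definite
error. So $\Tc_i$ is covered by $n$ shifted copies of $\Nc_i$, and each copy
is at most $c$ times as probable as $\Nc_i$.

\section{The Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{IEEEproof}
Fix $i$ and write $x^n=x^n_{(i)}$. We have
\begin{equation}\label{eq:bsc}
P_i(y^n)=(1-p)^n\,c^{-d(x^n,y^n)}\quad\text{with }c>1,
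\end{equation}
so under a uniform input, a larger posterior means a smaller Hamming
distance. Let $y^n\in\Tc_i$, and take a codeword $u^n\neq x^n$ with
$d(u^n,y^n)=d(x^n,y^n)$. Then $y^n$ agrees with $x^n$ in exactly half of the
positions where $x^n$ and $u^n$ differ, so $y_k=x_k\neq u_k$ for some $k$.
Flipping this bit moves $y^n$ away from $x^n$ and toward $u^n$, and hence
$f_k(y^n)\in\Nc_i$. Since $f_k$ is its own inverse, this shows that
\begin{equation}\label{eq:cover}
\Tc_i\subseteq\bigcup_{k\in[n]}f_k(\Nc_i).
\end{equation}
By \eqref{eq:bsc}, flipping one bit multiplies the probability of a word by
$c$ or by $1/c$. Therefore
\begin{equation}\label{eq:union}
P_i(\Tc_i)\leq\sum_{k\in[n]}\sum_{z^n\in\Nc_i}P_i\big(f_k(z^n)\big)
\leq cn\,P_i(\Nc_i).
\end{equation}
Averaging over $i$ gives $\delta_n\leq cn\,b_n$, and \eqref{eq:main} follows
from \eqref{eq:sandwich}.
\end{IEEEproof}

Note that \eqref{eq:union} holds for each codeword separately and counts
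every tie as an error. It is exactly the per-codeword estimate reached at
the end of \cite[Sec.~III]{ties}.

\begin{example}\label{ex:small}
Take the code $\{0000,1100,0110\}$ of \cite[Example~1]{ties}, with
$x^4_{(1)}=0000$. Here
\begin{align*}
\Tc_1&=\{0100,0101,1000,1001,1010,1011,0010,0011\},\\
\Nc_1&=\{1100,1101,1110,1111,0110,0111\}.
\end{align*}
The first two ties lie in $f_1(\Nc_1)$, and the other six form $f_2(\Nc_1)$.
The words $1100$ and $1101$ are each used twice. Such repetitions are
harmless, because \eqref{eq:union} allows every word of $\Nc_1$ to be used
once for each position.\hfill$\Box$
\end{example}

\section{An Upper Bound on $a_n/b_n$ Independent of the Blocklength}
\label{sec:sharp}

The factor $n$ in \eqref{eq:union} pays for not knowing which position was
flipped. We now choose the tie-breaking rule and the flip together, so that
the resulting word determines that position. Let $W(\beta|\alpha)$ denote
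the probability that the channel turns the input letter $\alpha$ into the
output letter $\beta$.

\subsection{The BSC with an Arbitrary Input Distribution}

\begin{theorem}\label{thm:sharp}
For every code $\code_n\subseteq\{0,1\}^n$ used with any input distribution
over the BSC with $0<p<1/2$,
\begin{equation}\label{eq:sharp}
a_n\leq(1+c)\,b_n=\frac{b_n}{p}
\quad\text{and}\quad
\delta_n\leq2c\,b_n .
\end{equation}
For each $n\geq2$, some code with uniform input attains equality in both
bounds.
\end{theorem}

\begin{IEEEproof}
Among the codewords $u^n$ of largest posterior given $y^n$, let the decoder
output $e(y^n)$ be the one whose error pattern $u^n\oplus y^n$ is
lexicographically largest. Fix $i$, write $x^n=x^n_{(i)}$, and let
$\Ec_i\triangleq\{y^n\in\Tc_i:e(y^n)\neq x^n\}$ be the set of ties that
$x^n$ loses. Then
\begin{equation}\label{eq:exact}
a_n=b_n+\sum_{i\in[M]}P_{X^n}(x^n_{(i)})P_i(\Ec_i).
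\end{equation}

For $y^n\in\Ec_i$, let $u^n=e(y^n)$, let $k=k(y^n)$ be the first position
where $u^n$ and $x^n$ differ, and set $\phi(y^n)\triangleq f_k(y^n)$. The
error patterns of $u^n$ and $x^n$ also first differ at $k$, so the
tie-breaking rule forces $y_k=x_k\neq u_k$. Consider the ratio
\begin{equation}\label{eq:ratio}
L(v^n)\triangleq\frac{P_{X^n|Y^n}(u^n|v^n)}{P_{X^n|Y^n}(x^n|v^n)}
=\frac{P_{X^n}(u^n)}{P_{X^n}(x^n)}
 \prod_{j=k}^{n}\frac{W(v_j|u_j)}{W(v_j|x_j)} .
\end{equation}
It equals $1$ at $y^n$, and the flip raises the factor with $j=k$ from $1/c$
to $c$. Thus $L(\phi(y^n))>1$, and $\phi(y^n)\in\Nc_i$.

We claim that for $y^n,\tilde y^n\in\Ec_i$,
\begin{equation}\label{eq:claim}
\phi(\tilde y^n)=\phi(y^n)\quad\Longrightarrow\quad k(\tilde y^n)=k(y^n).
\end{equation}
If not, we may assume by symmetry that $k(\tilde y^n)<k(y^n)=k$. Then
$\tilde y^n$ differs from $\phi(y^n)$ only in a position before $k$, on
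which \eqref{eq:ratio} does not depend. Hence
$L(\tilde y^n)=L(\phi(y^n))>1$, contradicting $\tilde y^n\in\Tc_i$.

By \eqref{eq:claim}, $\phi$ is an injection from $\Ec_i$ into $\Nc_i$. Since
$P_i(y^n)=c\,P_i(\phi(y^n))$, we get $P_i(\Ec_i)\leq c\,P_i(\Nc_i)$, and
\eqref{eq:exact} gives the first bound.

Next, suppose that $t\geq2$ codewords maximize $P_{X^n,Y^n}(\cdot,y^n)$,
with common value $\mu$. Then $y^n$ contributes $t\mu$ to $\delta_n$ and
$(t-1)\mu$ to $a_n-b_n$. Outputs with a unique maximizer contribute to
neither. Hence $\delta_n\leq2(a_n-b_n)\leq2c\,b_n$.

Finally, two equally likely codewords at Hamming distance $2$ have
$b_n=p^2$, $\delta_n=2p(1-p)$ and $a_n=b_n+\delta_n/2=p$. This gives
equality in both bounds.
\end{IEEEproof}

In Example~\ref{ex:small}, this decoder resolves the ties $1000$ and $1001$
in favor of $0000$, and $\phi$ maps the other six ties bijectively onto
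$\Nc_1$.

\subsection{Channels with Positive Transition Probabilities}

Non-symmetric channels are raised as a further problem in the conclusion of
\cite{ties}. The definitions of $a_n$ and $b_n$ apply to them unchanged, and
the last proof needs only a small adjustment.

\begin{theorem}\label{thm:dmc}
Let $W$ be a memoryless channel with finite alphabets such that the rows
$W(\cdot|\alpha)$ are pairwise distinct and
$w\triangleq\min_{\alpha,\beta}W(\beta|\alpha)>0$. Then
$b_n\leq a_n\leq b_n/w$ for every code with distinct codewords and every
input distribution on it.
\end{theorem}

\begin{IEEEproof}
For each output letter $\beta$, fix a total order of the input letters along
which $W(\beta|\cdot)$ is non-decreasing. Given $y^n$, order the codewords
lexicographically, using in position $j$ the order attached to $y_j$. Let
$e(y^n)$ be the first codeword of largest posterior, and define $\Ec_i$,
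$u^n$, $k$ and $L$ as before.

For $y^n\in\Ec_i$, the rule gives $W(y_k|u_k)\leq W(y_k|x_k)$. The rows of
$u_k$ and $x_k$ are distinct probability vectors, so some letter $\beta$,
necessarily different from $y_k$, satisfies $W(\beta|u_k)>W(\beta|x_k)$. Let
$\phi(y^n)$ be $y^n$ with $y_k$ replaced by one such $\beta$. Then
$L(\phi(y^n))>L(y^n)=1$, so $\phi(y^n)\in\Nc_i$, and the proof of
\eqref{eq:claim} applies word for word.

Thus all preimages of a word $z^n\in\phi(\Ec_i)$ differ from $z^n$ in one
and the same position $k$, and nowhere else. It follows that
\[
P_i\big(\phi^{-1}(z^n)\big)
\leq\frac{1-W(z_k|x_k)}{W(z_k|x_k)}\,P_i(z^n)
\leq\Big(\frac1w-1\Big)P_i(z^n).
\]
Summing over $z^n$ gives $P_i(\Ec_i)\leq(1/w-1)P_i(\Nc_i)$, and
\eqref{eq:exact} completes the proof.
\end{IEEEproof}

If either assumption on $W$ is dropped, one can have $b_n=0<a_n$. This
happens for two equally likely codewords over the binary erasure channel,
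and for two equally likely one-letter codewords whose rows coincide.

\section{Conclusion}\label{sec:conclusion}

The theorem of \cite{ties} follows, with its original constant, from the
single inclusion \eqref{eq:cover}. Lexicographic tie-breaking turns the bit
flip into an injection on the lost ties, and shows that
$p\,a_n\leq b_n\leq a_n$ for distinct codewords over the BSC with $0<p<1/2$.
For the other channels covered by Theorem~\ref{thm:dmc}, we have not
determined the best constant. It would also be of interest to characterize
the channels with some zero transition probabilities for which $a_n/b_n$
stays bounded over all codes.

\end{document}
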